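# Memory Needed to Obtain a Maximum Matching Quickly

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper proves that a maximum matching cannot be written out both quickly and with little memory. Balinski [3] designed his labelling algorithm to keep only a few numbers at each vertex, and he noted the lack of a theory for the competition between memory and speed. We show that a fast algorithm needs storage nearly proportional to the number of vertices.

Suppose an algorithm reads a graph with $n$ vertices from read-only storage, has $S$ bits of memory, and writes a maximum matching on a write-only tape. For every fixed $\delta>0$ there is a $c>0$ such that, for $\log n\le S\le cn$, it needs

$$c\,n\,(n/S)^{1-\delta}$$

steps. This holds even for unweighted bipartite graphs of degree at most three. It rests on no unproved hypothesis, and it applies to randomized and quantum algorithms. The resulting bound of $n^{2-o(1)}$ on the product of time and memory has the best possible exponent. For classical algorithms on graphs of degree at most $\Delta$, the bound is multiplied by $\Delta$.

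Section 2 states the theorems and reviews earlier work. Sections 3 and 4 construct the difficult graphs, Section 5 proves the bounds, and Section 6 records their consequences and limits.

## 2. THE PROBLEM

We write $\nu(G)$ for the size of a maximum matching of $G$. The *defect* $\operatorname{def}(M)$ of a matching $M$ is the number of vertices it leaves exposed. A matching of defect zero is *perfect*. Logarithms are to base 2.

The input graph has vertices $1,\dots,n$. A *probe* asks for the degree of a vertex, for its $i$th neighbor in increasing order, or whether two vertices are adjacent. An algorithm with *time* $T$ and *memory* $S$ makes $T$ probes and retains $S$ bits, including the registers for the question and the answer. Before and after each probe it may perform any randomized operation on its memory and append any list of edges to the output. The operation may depend on $n$ and on the step number, but not otherwise on the graph. The output cannot be read, and each edge of the answer is to be written once.

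Only probes are counted, so lower bounds in this model apply to random access machines and to general branching programs.

A *quantum* algorithm retains $S$ qubits and makes its probes in superposition, by the usual unitary map. Its other operations are arbitrary quantum operations whose classical outcomes are the lists of edges written. Classical algorithms are a special case. In both models the order and timing of the output may depend on the input.

**Theorem 1.** *For every $0<\delta<1$ there is a $c>0$ with the following property. Let $n$ be even and $\log n\le S\le cn$. Suppose a classical or quantum algorithm has time $T$ and memory $S$. Suppose that, on every $n$-vertex bipartite graph of degree at most 3 having a perfect matching, it writes with probability at least $2^{-S}$ a matching of defect at most $cn(S/n)^\delta$. Then*

$$T\ge c\,n\,(n/S)^{1-\delta}.$$

**Theorem 2.** *If the algorithm in Theorem 1 is classical, and the degree bound 3 is replaced by $\Delta$, where $3\le\Delta\le n$, then*

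$$T\ge c\,n\Delta\,(n/S)^{1-\delta}.$$

*The constant $c$ again depends only on $\delta$.*

**Corollary.** *A classical or quantum algorithm with $S\ge\log n$ which, with probability at least $1/2$, writes a maximum matching of any bipartite graph of degree at most 3 on an even number $n$ of vertices satisfies $TS\ge n^{2-o(1)}$.*

The exponent in the Corollary cannot be raised. Copying such a graph into memory gives $TS=O(n^2\log n)$ in our model. If all computation is counted, the flow algorithm of Chen et al. [11] gives $TS=n^{2+o(1)}$. Theorem 1 also shows that time $n^{1+o(1)}$ requires memory $n^{1-o(1)}$, and that time $O(n)$ requires memory $\Omega(n)$. On unrestricted bipartite graphs, Theorem 2 shows that classical algorithms with memory $n^{o(1)}$ need time $n^{3-o(1)}$.

The general method is due to Borodin and Cook [10]. One cuts the computation into segments and shows that no segment can produce many correct outputs. Beame [5] used it to prove $TS=\Omega(n^2)$ for sorting. Klauck, Špalek and de Wolf [13] extended it to quantum algorithms using an observation of Aaronson [1], and Beame, Kornerup and Whitmeyer [6] obtained quantum bounds for matrix problems. We know of no published superlinear bound for matching in this model.

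The closest work on matching is by Behnezhad, Roghani and Rubinstein [7], [8]. They bound the classical probes needed to find the mate of one vertex in a nearly maximum matching, or to estimate $\nu(G)$. Those bounds do not involve memory and cannot exceed the length of the input. Section 3 takes from [7] the idea of a chain of vertex classes obscured by a hierarchy of small "delusive" classes. Recursive concealment of a matching appears in [8]. We choose the weights of the chain so that concealment is exact, in the sense of bounded indistinguishability [9], and we use a different recursion.

The difficulty in applying [10] is that a matching has no evident way to copy an input bit to many places. Changing one edge changes $\nu(G)$ by at most one. We therefore spread a bit over $L$ edges so that the matching constraints recover $t$ copies of it. The ratio $L/t$ is polynomial in a parameter $D$, while any set of fewer than $2^{D-1}$ of the edges reveals nothing about the bit. The copies are then used to mask all the variable edges of a graph, and the process is repeated.

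## 3. CONCEALING ONE BIT

A *switch graph* is a bipartite graph some of whose edges are called *switches*; its other edges are *permanent*. A *setting* $x$ turns each switch on or off, and $G(x)$ is the graph with the off switches removed. Fix an integer $D\ge2$ and put

$$g=2^{D-1},\qquad \kappa=\frac1{200D^2},\qquad \eta=D\kappa=\frac1{200D}.$$

Two distributions on settings are *alike* if their marginals agree on every set of fewer than $g$ switches.

We begin with a finite set of *types*. Level $0$ consists of $B_0,X_0$. For $1\le i\le D$, level $i$ consists of $A_i,B_i,X_i$. The types have masses

$$m(A_i)=a_i,\qquad m(B_i)=1,\qquad m(X_i)=\xi_i,$$

to be specified below. We define two symmetric weight functions $w_0,w_1$ on pairs of types. They share the values

$$
\begin{aligned}
w(X_i,\tau)&=\kappa\, m(\tau) &&(0\le i<D,\ \tau\text{ above level }i,\ \tau\ne A_{i+1}),\\
w(B_i,A_{i+1})&=\kappa a_{i+1}/2 &&(0\le i<D),\\
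w(A_i,B_i)&=p_i &&(1\le i\le D),\\
w(A_i,X_i)&=\xi_ip_i/2,\quad w(X_i,X_i)=\xi_i\kappa/2 &&(1\le i<D).
\end{aligned}
$$

They differ only within the top level, where

$$w_0(B_D,X_D)=\kappa,\qquad w_0(X_D,X_D)=\kappa-2D\kappa^2,$$

$$w_1(B_D,B_D)=\kappa,\qquad w_1(X_D,X_D)=2\kappa-2D\kappa^2.$$

All remaining values are zero. Put $P_r(\tau,\sigma)=w_r(\tau,\sigma)/m(\tau)$.

The parameters are chosen so that every row of $P_r$ above level $0$ sums to one. Take

$$\xi_0=\xi_D=2\kappa,\qquad p_D=1-(D+1)\kappa,\qquad a_D=\frac{p_D}{1-(D-\frac12)\kappa}.$$

For $i=D-1,\dots,1$ in turn, let $u_i$ be the total mass of the types above level $i$ other than $A_{i+1}$, and take

$$p_i=1-i\kappa-\frac{\kappa a_{i+1}}2,\qquad
\xi_i=\frac{\kappa u_i}{1-(i+\frac12)\kappa-p_i/2},\qquad
a_i=\frac{p_i(1+\xi_i/2)}{1-(i-\frac12)\kappa}.$$

These are the row equations for $B_i$, $X_i$ and $A_i$, respectively. Downward induction, using $1\le u_i\le3D$, gives

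$$1-2\eta\le p_i\le1,\qquad \kappa\le\xi_i\le7\eta,\qquad |a_i-1|\le5\eta. \tag{1}$$

Thus all weights lie in $[0,1]$, and the total mass $\mu$ is at most $4D$.

For a rooted tree $F$ define a function on types by

$$f_{F,r}=\prod_{F'}P_rf_{F',r},$$

where $F'$ runs over the subtrees rooted at the children of the root. The product is pointwise, and an empty product is $1$.

**Lemma 1.** *If $F$ has fewer than $g$ edges, then $f_{F,0}=f_{F,1}$.*

*Proof.* For $0\le i<D$ let $U_i$ be the space of functions which are constant above level $i$. For $1\le i<D$ let

$$V_i=\{f\in U_i:\ 2f(X_i)=f(B_i)+f(X_D)\}.$$

This space contains $1$ and is closed under multiplication by members of $U_{i-1}$.

We claim that $P_rV_i\subseteq V_i$. Let $f\in V_i$ and $\varphi=f-f(X_D)$. Then $\varphi$ vanishes above level $i$, and $\varphi(B_i)=2\varphi(X_i)$. Above level $0$ we have $P_rf=f(X_D)+P_r\varphi$. Put $s=\kappa\sum_{l<i}\varphi(X_l)$. For every $\tau$ above level $i$,

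$$P_r\varphi(\tau)=s+\kappa\varphi(X_i).$$

This includes $\tau=A_{i+1}$, for which the last term arises as $\kappa\varphi(B_i)/2$. Also

$$P_r\varphi(B_i)=s+p_i\varphi(A_i),\qquad
P_r\varphi(X_i)=s+\tfrac12p_i\varphi(A_i)+\tfrac12\kappa\varphi(X_i).$$

The third value is the average of the first two, which proves the claim.

We next show that $f_{F,r}\in V_i$ whenever $F$ has fewer than $2^i$ edges. Use induction on $i$, and for fixed $i$ on the size of $F$. A single vertex gives $1$. If the root has one child, apply the claim. Otherwise divide $F$ into two smaller trees sharing only the root. One has fewer than $2^{i-1}$ edges, so its function lies in $U_{i-1}$. The function of the other lies in $V_i$, and hence so does their product.

Finally, $P_0$ and $P_1$ agree on $U_{D-1}$, because they differ only within level $D$ and have equal row sums. Taking $i=D-1$, the lemma follows by induction on $F$. ∎

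**Lemma 2.** *There are a bipartite graph $Z$, all of whose edges are switches, and two alike distributions on its settings, whose expected matching numbers $e_0<e_1$ satisfy $|E(Z)|/(e_1-e_0)=O(D^{10})$.*

*Proof.* Let $\Lambda=51200D^3/\kappa^3=O(D^9)$. Regular graphs of any given degree and arbitrarily large girth exist [12]. By taking a bipartite double cover, choose a $\Lambda$-regular bipartite graph $Z$ of girth at least $g$. Let each side have $n_0$ vertices.

Give each vertex, independently, type $\tau$ with probability $m(\tau)/\mu$. In distribution $r$, then turn on each edge independently with probability

$$W_r(\tau,\sigma)=\frac{\kappa^2w_r(\tau,\sigma)}{m(\tau)m(\sigma)}\le1,$$

where $\tau,\sigma$ are the types of its ends. A given tree $F\subseteq Z$, rooted arbitrarily, is entirely on with probability

$$(\kappa^2/\mu)^{|E(F)|}\sum_\tau\frac{m(\tau)}\mu f_{F,r}(\tau).$$

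Any set of fewer than $g$ edges is a forest, whose components behave independently. By Lemma 1, the probability that all of them are on does not depend on $r$. Inclusion and exclusion shows that the distributions are alike.

When $r=0$, no edge joins two vertices of $B$ types, so the other vertices cover all edges. By (1),

$$e_0\le\frac{2n_0}\mu(D+16\eta D)=\frac{n_0}\mu(2D+0.16).$$

When $r=1$, consider the following $2D+1$ pairs of a left type and a right type:

$$(A_i,B_{i-1}),\quad(B_{i-1},A_i)\quad(1\le i\le D),\qquad (B_D,B_D).$$

They involve disjoint sets of vertices. For each such pair $(\tau,\sigma)$, give every on edge with those types the value

$$\lambda=\frac{\mu}{\Lambda W_1(\tau,\sigma)\max\{m(\tau),m(\sigma)\}}\le\frac{8D}{\Lambda\kappa^3}=\frac1{(80D)^2}.$$

Here we used $W_1(\tau,\sigma)\ge\kappa^3/2$. The expected total value for the pair is

$$\frac{n_0}\mu\min\{m(\tau),m(\sigma)\}\ge\frac{n_0}\mu(1-5\eta).$$

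Given the type of a vertex involved, the total value at that vertex is $\lambda$ times a binomial variable. It has mean at most $1$ and variance at most $\lambda$, so its expected excess over $1$ is at most $1/(80D)$. Removing all excesses therefore costs at most $n_0/(40D)\le0.1\,n_0/\mu$ in expectation. What remains is a fractional matching, whose value in a bipartite graph is at most $\nu$. Hence

$$e_1\ge\frac{n_0}\mu\big((2D+1)(1-5\eta)-0.1\big)\ge\frac{n_0}\mu(2D+0.8).$$

Thus $e_1-e_0\ge n_0/(8D)$, while $|E(Z)|=\Lambda n_0$. ∎

We need a gap for every setting, and not merely on average. The following lemma is a form of a result of Austrin and Håstad [2]; we include its short proof.

**Lemma 3.** *For every distribution $\lambda$ on a finite set there is an $\varepsilon=\varepsilon(\lambda,g)>0$ with the following property. For every $K$, any event $\Omega$ with $\lambda^K(\Omega)>1-\varepsilon$ supports a distribution agreeing with $\lambda^K$ on every set of at most $g$ coordinates.*

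*Proof.* Discard points of probability zero. If no such distribution exists, a separating hyperplane gives a function $f$ which is a sum of functions of at most $g$ coordinates each, has mean zero under $\lambda^K$, and is positive on $\Omega$.

The hypercontractive inequality [14, Chapter 10] states that every such sum satisfies $\|f\|_4\le C\|f\|_2$, where $C$ depends only on $\lambda$ and $g$. Hölder's inequality then gives $\|f\|_2\le C^2\|f\|_1$. But

$$\|f\|_1=2\,\mathbb E\max(-f,0)\le2\sqrt\varepsilon\,\|f\|_2.$$

This is a contradiction when $2C^2\sqrt\varepsilon<1$. ∎

For $q\ge2$, a *parity link* on bits $s_1,\dots,s_q$ joins two vertices $u,v$ by $2^{q-1}$ internally disjoint paths, one for each word $a\in\{0,1\}^q$ of odd weight. Each path has $2q-1$ edges. Its even-numbered edges are permanent, and edge $2l-1$ is a switch which is on exactly when $s_l=a_l$.

The permanent edges match all vertices of the link except $u,v$. An augmenting path exists exactly when $s_1\oplus\dots\oplus s_q=1$. The matching number of the link is therefore a constant plus this parity.

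**Lemma 4.** *There are a switch graph $H$ with $L$ switches, integers $\nu_0$ and $t\ge16$ with $L/t=O(D^{10})$, and alike distributions $\mathcal E_0,\mathcal E_1$, such that $\nu(H(x))=\nu_0$ throughout the support of $\mathcal E_0$ and $\nu(H(x))\ge\nu_0+t$ throughout the support of $\mathcal E_1$.*

*Proof.* Let $K$ be a large cube. Take $K$ disjoint copies of $Z$, set independently by distribution $r$ of Lemma 2. By Chebyshev's inequality, their total matching number is within $K^{2/3}$ of $Ke_r$ with probability tending to one. Lemma 3, with each copy as a coordinate, lets us make this event certain without changing the marginal on any $g$ copies. The two resulting distributions are still alike.

Add $2K^{2/3}$ disjoint parity links, each on $g$ bits. When $r=0$, give odd parity to just enough links to bring the total matching number, apart from the links' constant contribution, to $\lfloor Ke_0+K^{2/3}\rfloor$. When $r=1$, give odd parity to all links; the corresponding total is at least $Ke_1+K^{2/3}$.

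For each link independently, choose its bits uniformly subject to its parity. Fewer than $g$ switches involve fewer than $g$ bits of any link, and those bits are uniform and independent of everything outside that link. The distributions therefore remain alike.

We have $L=K|E(Z)|+o(K)$ and may take $t=\lfloor K(e_1-e_0)\rfloor$. A sufficiently large $K$ proves the lemma. ∎

A *selector* is a bipartite graph with distinguished right vertices called *terminals*; its other vertices are *internal*. It *prescribes* a set $Q$ of terminals if

(a) some matching covers exactly the internal vertices and $Q$; and

(b) whenever a matching leaves $e$ internal vertices exposed, the set of terminals it covers differs from $Q$ in at most $e$ elements.

**Lemma 5.** *There is a switch graph with $2L$ switches, whose terminals form two disjoint sets $Q_0,Q_1$ of size $t$, and there are alike distributions $\mathcal F_0,\mathcal F_1$, such that every setting in the support of $\mathcal F_r$ gives a selector prescribing $Q_r$.*

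*Proof.* Let $H$ have $n_1$ left and $n_2$ right vertices. Both numbers are at least $\nu_0+t$. Take two copies $H^0,H^1$. For $l=0,1$, add $n_1-\nu_0-t$ internal right vertices and the terminals $Q_l$, and join them all to every left vertex of $H^l$. Add also $2n_2-2\nu_0-t$ internal left vertices, joined to every right vertex of $H^0$ and $H^1$. The new edges are permanent.

Under $\mathcal F_r$, set $H^r$ by $\mathcal E_0$ and, independently, $H^{1-r}$ by $\mathcal E_1$. These distributions are alike.

For (a), take matchings of size $\nu_0$ in $H^r$ and $\nu_0+t$ in $H^{1-r}$. The vertices they leave exposed can be matched exactly to the added internal vertices and $Q_r$.

For (b), suppose a matching exposes $e'$ internal left and $e''$ internal right vertices. There are $t$ more internal vertices on the left than on the right, so it covers exactly $t-e'+e''$ terminals. Of the left vertices of $H^r$, at most $\nu_0$ are matched within $H^r$, and at most $n_1-\nu_0-t$ to added internal vertices. At least $t-e'$ members of $Q_r$ are therefore covered. It follows that at most $e''$ other terminals are covered. ∎

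## 4. CONCEALING A GRAPH

Certain permanent edges will be *marked*. Their ends have degree two and meet no switch, and all our operations preserve this. We say that $G'$ *imitates* $G$ with *loss* $\theta$ if the two graphs have the same marked edges and

(i) if $G$ has a perfect matching, so does $G'$; and

(ii) for every matching $M'$ of $G'$ there is a matching $M$ of $G$ containing the marked edges of $M'$, with $\operatorname{def}(M)\le\theta\operatorname{def}(M')$.

Losses multiply when imitations are composed. Adding isolated edges has loss one. We use three further operations on switch graphs.

**Rule 1** ("link"). *Replace a switch by a parity link between its ends. Regard the old switch as on when the parity is odd.*

**Rule 2** ("control"). *Add a selector prescribing $Q$ and an identical copy with left and right exchanged. Join each terminal $a$ to its copy $a'$ by a permanent edge. To let $a$ control a switch $uv$, where $u$ is on the left, replace $uv$ by permanent edges $ua$ and $a'v$. Each terminal controls at most one switch. Regard that switch as on when $a\notin Q$.*

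**Rule 3** ("split"). *Replace a vertex of degree $q>3$, counting all its switches, by a permanent path on $2q-1$ vertices. Give each odd-numbered vertex of the path one of the original edges.*

**Lemma 6.** *Applying Rule 1 to any set of switches simultaneously gives an imitation with loss 2. The same holds for Rule 2, with any number of selectors. Rule 3 gives an imitation with loss 1.*

*Proof.* In each case a perfect matching extends directly, using property (a) for Rule 2. We verify (ii).

For Rule 1, let $M$ consist of the old edges in $M'$, together with each replaced switch for which $M'$ uses all the odd-numbered edges of one path. Such a switch is on. If $M'$ uses an end edge of a path and covers its interior, it uses all the odd-numbered edges. Thus every old vertex covered by $M'$ but not by $M$ is an end of a path with an exposed interior vertex. A path has two ends, so the loss is at most 2.

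For Rule 2, let $M$ consist of the old edges in $M'$, together with each controlled switch $uv$ for which $ua,a'v\in M'$ and $a\notin Q$. Call a terminal, in either copy, *faulty* if it is exposed by $M'$, or if its coverage by selector edges disagrees with $Q$. By (b), the number of faulty terminals is at most the number of exposed new vertices.

Suppose $ua\in M'$ and neither $a$ nor $a'$ is faulty. Then $a\notin Q$, so $a'$ is not covered by a selector edge. It must be covered by $a'v$, and hence $uv\in M$. The case $a'v\in M'$ is symmetric. Each faulty terminal therefore accounts for at most two newly exposed old vertices.

For Rule 3, suppose $M'$ exposes $e'$ odd-numbered and $e''$ even-numbered vertices of the path. It then uses exactly $1-e'+e''$ inherited edges. If it uses none, then $e'\ge1$, and we leave the original vertex exposed. Otherwise we keep one inherited edge and discard at most $e''$ others. The defect does not increase. ∎

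The next lemma is the standard expansion property of random sparse graphs, as used for expander codes [15].

**Lemma 7.** *For every integer $s\ge1$ there is an $\alpha>0$ with the following property. Every $N$-element set has four partitions, each into $\lceil N/s\rceil$ classes of size at most $s$, such that every subset $I$ with $|I|\le\alpha N$ meets at least $|I|$ of the $4\lceil N/s\rceil$ classes in exactly one element.*

*Proof.* Apply four independent random permutations to a fixed partition. Take $\alpha\le1/(2s)$, fix $I$ of size $i\le\alpha N$, and reveal its $4i$ class memberships in turn. Each falls in an already occupied class with conditional probability at most $2is/N$. The probability that some set of size $i$ has at least $3i/2$ such repetitions is at most

$$\binom Ni2^{4i}(2is/N)^{3i/2}\le\left(16e(2s)^{3/2}\sqrt{i/N}\right)^i.$$

For small $\alpha$ this is at most $4^{-i}$, and the sum over $i\ge1$ is less than one. Thus for some choice every such $I$ meets at least $5i/2$ classes. There are $4i$ memberships in all, so at least $2(5i/2)-4i=i$ classes are met exactly once. ∎

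The *degree* of a real function of a setting is the degree of its multilinear polynomial.

**Theorem 3.** *For every $D\ge2$ there are an integer $b=O(D^{10})$, $b\ge16$, and positive constants $\alpha,C$ depending only on $D$, with the following property. Let $G$ be a switch graph with $N\ge t$ switches. There are a switch graph $G'$ with $bN$ switches and at most $CN$ additional vertices and edges, and a random map from settings $y$ of $G$ to settings $x$ of $G'$, such that*

(i) *$G'(x)$ always imitates $G(y)$ with loss 4; and*

(ii) *if $f(x)$ has degree at most $d\le\alpha N$, then $\mathbb E[f(x)\mid y]$ has degree at most $d/g$ in $y$.*

*Proof.* Apply Lemma 7 to the switches, with $s=\lfloor t/8\rfloor$. Give each class $J$ an independent uniform bit $r_J$. For each switch $i$ put

$$z_i=y_i\oplus\bigoplus_{J\ni i}r_J.$$

By Rule 1, replace switch $i$ by a parity link on $z_i$ and the four bits $r_J$ with $i\in J$. The parity is $y_i$. Each of the five bits governs 16 switches of the link, of which eight are off for each value of the bit.

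For each class $J$, add by Rule 2 the selector of Lemma 5 and its copy. Set the selector by $\mathcal F_{r_J}$, using fresh randomness. At most $8s\le t$ switches governed by $r_J$ are to be off when $r_J=l$; let distinct terminals of $Q_l$ control them. Lemma 6 gives (i).

There remain $16N$ switches governed by the $z_i$, and $4L$ switches for each class. Their total is

$$16N+16L\lceil N/s\rceil\le(16+272L/t)N.$$

Put $b=\lceil16+272L/t\rceil$, and add isolated switches, always on, to make the total exactly $bN$. The size bound is immediate.

For (ii), write the switches as $\pm1$ variables. It suffices to treat a monomial of degree at most $d$. On the settings produced by our map, it has the form

$$\pm\prod_{i\in I}(-1)^{z_i}\prod_J\chi_J,$$

where $|I|\le d$ and $\chi_J$ is a monomial in the switches of the two selectors belonging to $J$. Different classes are independent, so its expectation given $y$ is

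$$\pm\prod_{i\in I}(-1)^{y_i}\prod_J\mathbb E\left[(-1)^{|I\cap J|\,r_J}\chi_J\right]. \tag{2}$$

The expectations in (2) do not depend on $y$.

Suppose $|I\cap J|=1$ and $\chi_J$ has degree less than $g$. Since $\mathcal F_0$ and $\mathcal F_1$ are alike, $\chi_J$ is independent of $r_J$, and the factor for $J$ is zero. By Lemma 7, at least $|I|$ classes satisfy $|I\cap J|=1$. If (2) is nonzero, each of them contributes at least $g$ variables to the monomial. Hence $g|I|\le d$. ∎

Thus one application multiplies the number of switches by $b=O(D^{10})$ and divides degrees by $g=2^{D-1}$.

## 5. VALIDITY OF THE BOUNDS

We first record an elementary bound on guessing. A *guess* is a pair $(I,a)$, where $I$ is a set of $k$ coordinates and $a\in\{0,1\}^I$. It is *good* for a word $y$ if $a$ differs from $y_I$ in at most $k/50$ places.

**Lemma 8.** *Suppose a procedure, given $y$, makes at most one guess, and makes the guess $(I,a)$ with probability $f_{I,a}(y)$. If every $f_{I,a}$ has degree at most $k/50$, then for uniform $y$ it makes a good guess with probability at most $2^{-k/2}$.*

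*Proof.* Put $V=\sum_{i\le k/50}\binom ki\le2^{k/4}$. Average $f_{I,a}$ over the coordinates outside $I$. The result is nonnegative and has at most $V$ nonzero Fourier coefficients, each at most $\mathbb Ef_{I,a}$ in absolute value. It is therefore everywhere at most $V\,\mathbb Ef_{I,a}$.

The guess is good for exactly $V$ values of $y_I$. Summing over guesses bounds the probability by $V^22^{-k}\sum\mathbb Ef_{I,a}\le2^{-k/2}$. ∎

*Proof of Theorem 1.* Choose $D$ so large that $g\ge(4b)^{1/\delta}$. All constants below depend only on $\delta$.

Begin with $R$ disjoint hexagons and a uniform word $y\in\{0,1\}^R$. In hexagon $i$, with vertices $v_1,\dots,v_6$, make $v_1v_2$ a switch which is on when $y_i=1$, and $v_2v_3$ a switch which is on when $y_i=0$. Mark $v_5v_6$ and $v_4v_5$. The unique perfect matching contains $v_5v_6$ if $y_i=1$ and $v_4v_5$ if $y_i=0$. Writing a marked edge thus amounts to guessing a bit of $y$.

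Apply Theorem 3 in $j$ successive stages, with independent randomness. Then apply Rule 3 until all degrees are at most three. The resulting switch graph has $N=2Rb^j$ switches. Under its random setting $x$ it imitates the hexagons with loss $4^j$, and so it always has a perfect matching. The sizes of the stages grow geometrically, so it has at most $C_1Rb^j$ vertices for a constant $C_1$.

Put $\rho=n/S$ and $k=10S$. Let $j$ be the least integer with $g^j\ge\rho$, and let $R=\lfloor n/(C_1b^j)\rfloor$. Add isolated permanent edges to obtain exactly $n$ vertices. We have $(4b)^j\le(g\rho)^\delta$. Since $\rho\ge1/c$, a sufficiently small $c$ ensures that

$$R\ge\frac n{2C_1b^j},\qquad \frac Rk=\Omega(\rho^{1-\delta}),\qquad R\ge\max(t,10k),\qquad 4^jcn\rho^{-\delta}\le\frac R{100}. \tag{3}$$

Let $\gamma=\min\{\alpha/(C_1b),1/5\}$ and $d=\lfloor\gamma n\rfloor$. We may also assume $d\ge k$. Since $d\le2\alpha Rb^{j-1}$ and $g\ge b$, part (ii) of Theorem 3 applies at every stage, from the last to the first. Consequently

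$$\deg f\le d\quad\Longrightarrow\quad\deg\mathbb E[f(x)\mid y]\le d/g^j\le k/50. \tag{4}$$

Consider a successful output $M'$. A hexagon with no marked edge in $M'$ has $v_5$ exposed. A wrong marked edge forces an exposed vertex in its hexagon in the matching supplied by imitation. By (3), therefore, $M'$ contains at least $0.99R$ marked edges, all from different hexagons, and at most $0.01R$ of them are wrong.

Cut the computation into $q=\max(1,\lceil T/h\rceil)$ segments of at most $h=\lfloor d/6\rfloor$ probes each. Suppose that $q\le0.49R/k$. Within each segment, divide the marked edges written into consecutive groups of $k$, ignoring any remainder. A successful run has at least $R/(2k)$ complete groups. One of them has at most $k/50$ wrong edges, and so is a good guess for $y$.

Fix a segment and the position of a group within it. We bound the probability that this group is a good guess.

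First start the segment in the maximally mixed state on $S$ qubits. The answer to any probe depends on at most three switches, so the entries of the probe unitary have degree at most three in $x$. As in the polynomial method [4], the probability of any output of the segment has degree at most $6h\le d$. By (4) and Lemma 8, the group is a good guess with probability at most $2^{-k/2}$.

Now consider the true computation, following [1], [13]. For each $x$, the state at the start of the segment, averaged over earlier outcomes, is a density matrix on $S$ qubits. In the positive semidefinite order it is at most the identity, which is $2^S$ times the maximally mixed state. The true probability is therefore at most $2^S2^{-k/2}$.

There are at most $n^2\le2^{2S}$ choices of segment and group. The algorithm thus succeeds with probability at most $2^{3S-k/2}=2^{-2S}$, a contradiction. Hence $q>0.49R/k$, and

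$$T\ge(q-1)h=\Omega(n\rho^{1-\delta}).$$

Decreasing $c$ if necessary completes the proof. ∎

*Proof of the Corollary.* If $S\le cn$, Theorem 1 gives $TS\ge cn^{2-\delta}$. If $S>cn$, use just $R=\lfloor n/6\rfloor$ hexagons, padded with isolated edges. Lemma 8, applied to the whole computation with $k=R$, gives $6T>R/50$ for large $n$. Then $TS=\Omega(n^2)$. Since $\delta$ is arbitrary, the Corollary follows. ∎

*Proof of Theorem 2.* We modify the preceding graph so that learning a switch costs about $\Delta$ probes. Put

$$\ell=\min\{N,\lfloor(\Delta-1)/2\rfloor\}.$$

Since $N=\Theta(n)$, we have $\ell=\Omega(\Delta)$. Divide the switches into blocks of size $\ell$, adding fewer than $\ell$ isolated on switches if needed. For each block choose an independent uniform bijection $\pi$ from its switches to $\{1,\dots,\ell\}$.

Build a selector for each block. It has internal right vertices $o_1,\dots,o_\ell$. For each switch $i$ and each $l\in\{0,1\}$ it has a left vertex $u_{i,l}$, joined to its own terminal $a_{i,l}$. Join $u_{i,l}$ to $o_p$ exactly when

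$$x_i=l\quad\text{and}\quad\pi(i)=p. \tag{5}$$

The components are paths $o,u,a$ and single edges $u,a$. A terminal on such a path can be covered only by exposing $o$, and a terminal on a single edge can be left uncovered only by exposing $u$. The selector therefore prescribes $\{a_{i,l}:x_i\ne l\}$. By Rule 2, let $a_{i,1}$ control switch $i$.

We next conceal (5) in the adjacency lists. In both copies of the selector, give each $u=u_{i,l}$ and each $o=o_p$ a *decoy*, $\bar u$ or $\bar o$, on the same side. Give each decoy a new neighbor of degree one. If $uo$ is an edge, add $\bar u\bar o$; otherwise add $u\bar o$ and $\bar uo$. This is an imitation with loss one. Indeed, the decoys can all be matched to their private neighbors, and a decoy matched elsewhere leaves its private neighbor exposed.

All degrees are now at most $2\ell+1\le\Delta$, and they do not depend on $x$ or the bijections. Number each decoy immediately after its original. Every probe then either has a fixed answer, or has an answer determined by the truth of (5) for one triple $(i,l,p)$ specified by the question.

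We have added $O(N)$ vertices and doubled the loss. After enlarging $C_1$ and decreasing $c$, the parameter choices and the counting of groups in the previous proof remain valid. This time use segments of $h'=\lfloor\ell d/20\rfloor$ probes.

Start a segment in a uniformly random memory state. Call a probe a *hit* if its triple satisfies $\pi(i)=p$ and it is the first such probe for $i$ in the segment.

Fix $x$, the starting state and the algorithm's random choices. Specifying the times of the first $d$ hits determines all questions and answers up to the last of those times. At a hit, (5) is decided by $x_i$. At any other probe, either $\pi(i)$ is already known or (5) is false. The specified times can therefore occur only if the bijections take specified values on $d$ distinct switches.

A uniform bijection on $\ell$ elements takes $s$ specified values with probability at most

$$\frac1{\ell(\ell-1)\cdots(\ell-s+1)}\le(\ell!)^{-s/\ell}\le(e/\ell)^s.$$

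The probability of at least $d$ hits is consequently at most

$$\binom{h'}d(e/\ell)^d\le(e^2/20)^d\le2^{-k}.$$

Stop the segment at its $d$th hit. For fixed bijections, starting state and random choices, the stopped segment is a decision tree of depth at most $d$ in $x$. Its output probabilities, averaged over those choices, have degree at most $d$. By (4) and Lemma 8, a specified group of the stopped segment is a good guess with probability at most $2^{-k/2}$.

For each input, restoring the true starting state costs a factor at most $2^S$. If there were at most $0.49R/k$ segments, the probability of success would be at most

$$n^22^S(2^{-k/2}+2^{-k})<2^{-S}.$$

There are therefore more than $0.49R/k$ segments, and $T=\Omega(h'R/k)=\Omega(n\Delta\rho^{1-\delta})$. ∎

## 6. INTEGER PROGRAMS ON A GRAPH

The aim in [3] was to extend labelling to integer programs whose columns consist of zeros and at most two ones. Our graphs give instances of that class with unit costs and unit right-hand sides. Theorems 1 and 2 therefore apply to every method for the class which reads the graph by probes and writes out an optimal solution. In particular they apply to weighted matching. They also apply to minimum edge covering, since the minimum edge covers of a graph with a perfect matching are its perfect matchings.

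For fixed parameters, all our graphs have the same bipartition. A source and a sink can thus be attached without further probes, and the bounds hold for writing out an integral maximum flow in a network with unit capacities. Odd cycles, whose shrinking prompted the concern about memory in [3], play no part in the construction.

The proofs use the memory limit only at the beginning of each segment. They remain valid if the algorithm starts with $S$ bits computed from the whole graph at no cost.

The results have three limits. They concern writing out a matching, and give no superlinear bound for computing its size. Theorem 2 is proved only for classical algorithms. Finally, although the exponent of the product $TS$ is best possible for degree three, we have not shown that the bound on $T$ is attained for each smaller value of $S$.
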